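# A short proof of the asymptotics of constrained polynomial spline distribution estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Wang (2010) estimate a distribution function by fitting a polynomial spline with ordered B-spline coefficients to the empirical distribution function. A short, self-contained proof is given of their convergence rates and central limit theorem for this estimator. The assumptions are theirs: the degree is $p\ge1$, the density is positive and $p$ times continuously differentiable on its support $[0,1]$, the mesh ratio is bounded, and the number of knots satisfies $N\to\infty$ and $N/\sqrt n\to0$. The proof applies one inequality for the fitted coefficients to two polynomials. A tangent line shows that the constraints are inactive with probability tending to one. A shifted Taylor polynomial gives the uniform rate $N^{-(p+1)}+n^{-1/2}$ and, when $\sqrt nN^{-(p+1)}\to0$, asymptotic normality. No strong approximation, spline approximation theorem or projection theorem is used.

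**Keywords:** band matrix; B-spline; empirical distribution function; monotone spline; uniform consistency

**AMS Subject Classification:** 62G05; 62G08; 62G20

## 1. Introduction

Let $X_1,\dots,X_n$ be an independent sample from a smooth distribution function $F$. The empirical distribution function $F_n(x)=n^{-1}\sum_{i=1}^nI(X_i\le x)$ is accurate but has jumps, and one remedy is to regress $F_n(X_i)$ on $X_i$. Restle (2001) did so with smoothing splines, Cheng and Peng (2002) with local linear fits, and Cattaneo, Jansson, and Ma (2020) with local polynomials. Xue and Wang (2010) used regression splines and obtained a monotone estimator by ordering the B-spline coefficients. Their main results, Theorems 3.3 and 3.4, give its $L_2$ and uniform rates and its limiting distribution.

Their proof, the only one of these theorems known to us, treats approximation and estimation errors separately. The first is bounded by a spline approximation theorem and the sup-norm projection theorem of Huang (2003). The second requires a strong approximation by Brownian bridges, stochastic integrals, and a discretisation with the Borel–Cantelli lemma. A lemma of Stone (1985) then transfers the rates to the derivative, and positivity of the derivative is used to remove the constraints. For $p\ge3$ this last step needs a further argument, because an increasing spline need not have ordered coefficients (Section 4.1; see also Wang, Fan, Li, and Liu 2023).

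In this paper, all of these steps are replaced by one inequality. If $q=\sum_jb_jB_j$ is a polynomial of degree at most $p$, the $j$th fitted coefficient differs from $b_j$ by at most a constant times a local average of $|F_n-q|$. We use the inequality twice.

1. For a tangent line of $F$, it shows that each coefficient is within $o(1/N)$ of the value of $F$ at a knot average. These values increase in steps of order $1/N$, so the constraints hold automatically, in every degree.
2. For the Taylor polynomial of $F$ at $x$, shifted to pass through $(x,F_n(x))$, it compares the estimator directly with $F_n(x)$. The rates and the normal limit are then inherited from $F_n$.

The outside results needed are the algebraic properties of B-splines listed in Appendix 1, Kolmogorov's bound $\sup|F_n-F|=O_p(n^{-1/2})$, and the binomial central limit theorem. The stability of the spline fit is proved here, not quoted.

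The individual devices are classical. Geometric decay of the inverse of a band matrix is due to Demko (1977), and we use the simplest form of the polynomial argument of Demko, Moss, and Smith (1984). Zhou, Shen, and Wolfe (1998) used this decay for regression splines, and also compared Gram matrices through the Kolmogorov distance. Passenbrunner and Shadrin (2014) used an exponential kernel bound to study spline projections pointwise. These last two papers are the closest antecedents of our Lemma A.2. Subtracting a Taylor polynomial is the usual bias argument for local polynomials, and comparing coefficients with values at knot averages is the control polygon idea (de Boor 2001, Chapter XI). The plan of showing that the constraints are inactive is that of Xue and Wang. Our contribution is to obtain the whole theory from the one inequality.

Section 2 defines the estimators and Section 3 states the theorems. Section 4 contains two examples, the second of which shows that an auxiliary rate stated by Xue and Wang for the derivative needs correction. The appendices contain the proofs.

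## 2. Spline estimation

Fix a degree $p\ge1$ and knots $0=s_0<s_1<\dots<s_{N+1}=1$, where $N=N_n$. Put $s_k=0$ for $k<0$, $s_k=1$ for $k>N+1$, and $J=N+p+1$. Let $B_1,\dots,B_J$ be the normalised B-splines of degree $p$, indexed so that $B_j$ has support $I_j=[s_{j-p-1},s_j]$. Consider the criterion

$$
\sum_{i=1}^n\Big\{F_n(X_i)-\sum_{j=1}^J\beta_jB_j(X_i)\Big\}^2. \tag{1}
$$

Let $\tilde\beta$ minimise (1) over $\mathbb R^J$, and let $\hat\beta$ minimise it subject to $\beta_1\le\dots\le\beta_J$. If a minimiser is not unique, any choice may be made. The unconstrained and constrained estimators are

$$
\tilde F=\sum_{j=1}^J\tilde\beta_jB_j,\qquad \hat F=\sum_{j=1}^J\hat\beta_jB_j.
$$

We write $\tilde f=\tilde F'$. Derivatives at knots are taken from the right, except at $1$, where they are taken from the left.

## 3. Asymptotic properties

Write $\|\phi\|^2=\int\phi^2\,dF$ and $\|\phi\|_\infty=\sup_{[0,1]}|\phi|$. The assumptions, and the numbering of the theorems, correspond to those of Xue and Wang (2010).

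(A1) $F$ has $p+1$ continuous derivatives on $[0,1]$.

(A2) The density $f=F'$ has support $[0,1]$.

(A3) $0<\inf_{[0,1]}f\le\sup_{[0,1]}f<\infty$.

(A4) The ratio of the largest to the smallest of the lengths $s_{k+1}-s_k$, $0\le k\le N$, is bounded uniformly in $n$.

(A5) $N\to\infty$ and $N/\sqrt n\to0$.

The first two theorems concern the unconstrained estimator. The last two are the main results.

**Theorem 3.1** *Under (A1)–(A5),*

$$
\|\tilde F-F\|=O_p(N^{-(p+1)}+n^{-1/2}),\qquad \|\tilde f-f\|=O_p\big(N^{-p}+(N/n)^{1/2}\big).
$$

**Theorem 3.2** *Under (A1)–(A5),*

$$
\|\tilde F-F\|_\infty=O_p(N^{-(p+1)}+n^{-1/2}),\qquad \|\tilde f-f\|_\infty=O_p(N^{-p}+Nn^{-1/2}).
$$

**Theorem 3.3** *Under (A1)–(A5), with probability tending to one, both minimisers are unique and $\hat\beta=\tilde\beta$. Consequently,*

$$
\|\hat F-F\|\le\|\hat F-F\|_\infty=O_p(N^{-(p+1)}+n^{-1/2}).
$$

**Theorem 3.4** *Under (A1)–(A5), for each $x\in[0,1]$, both $\tilde F(x)-F_n(x)$ and $\hat F(x)-F_n(x)$ are*

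$$
O_p\big(N^{-(p+1)}+(nN)^{-1/2}\big).
$$

*If also $\sqrt nN^{-(p+1)}\to0$, then for each $x\in(0,1)$, both $\sqrt n\{\tilde F(x)-F(x)\}$ and $\sqrt n\{\hat F(x)-F(x)\}$ converge in distribution to the normal law with mean zero and variance $F(x)\{1-F(x)\}$.*

These statements contain Theorems 3.2–3.4 of Xue and Wang and the first assertion of their Theorem 3.1. They also remove the factor $(\log n)^{1/2}$ from the uniform rates. The one assertion not recovered is $\|\tilde f-f\|=O_p(N^{-p}+n^{-1/2})$, as it reads in the version of their Theorem 3.1 available to us. It may be a misprint, since Section 4.2 shows that it is false in general. It plays no part in the main results.

## 4. Examples

### 4.1. An increasing spline with unordered coefficients

Take $p=3$ and no interior knots, so that the B-splines are the Bernstein polynomials. The distribution function $2x-3x^2+2x^3$ has derivative at least $1/2$ on $[0,1]$, yet its coefficients are $(0,2/3,1/3,1)$. Positivity of the derivative alone therefore does not imply the constraints. This is why Appendix 3 estimates the coefficients themselves.

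### 4.2. The derivative does not converge at the parametric rate

Take $F$ uniform, $p=2$, equally spaced knots and $N=\lfloor n^{1/3}\rfloor$, so that $N^{-p}=o(n^{-1/2})$. Fix an integer $m\ge2$ and put $\Delta_kg=g(k/m)-g((k-1)/m)$. The Cauchy–Schwarz inequality and Theorem 3.4 give

$$
n\|\tilde f-f\|^2\ge mn\sum_{k=1}^m\{\Delta_k(\tilde F-F)\}^2=mn\sum_{k=1}^m\{\Delta_k(F_n-F)\}^2+o_p(1).
$$

The main term on the right is Pearson's statistic, which converges in distribution to $\chi^2_{m-1}$. Since $m$ is arbitrary, $n\|\tilde f-f\|^2\to\infty$ in probability. Thus $\|\tilde f-f\|$ is not $O_p(N^{-p}+n^{-1/2})$.

## References

Cattaneo, M.D., Jansson, M., and Ma, X. (2020), 'Simple Local Polynomial Density Estimators', *Journal of the American Statistical Association*, 115, 1449–1455.

Cheng, M.Y., and Peng, L. (2002), 'Regression Modeling for Nonparametric Estimation of Distribution and Quantile Functions', *Statistica Sinica*, 12, 1043–1060.

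de Boor, C. (2001), *A Practical Guide to Splines* (rev. ed.), New York: Springer.

Demko, S. (1977), 'Inverses of Band Matrices and Local Convergence of Spline Projections', *SIAM Journal on Numerical Analysis*, 14, 616–619.

Demko, S., Moss, W.F., and Smith, P.W. (1984), 'Decay Rates for Inverses of Band Matrices', *Mathematics of Computation*, 43, 491–499.

Huang, J.Z. (2003), 'Local Asymptotics for Polynomial Spline Regression', *The Annals of Statistics*, 31, 1600–1635.

Passenbrunner, M., and Shadrin, A. (2014), 'On Almost Everywhere Convergence of Orthogonal Spline Projections with Arbitrary Knots', *Journal of Approximation Theory*, 180, 77–89.

Restle, E.M. (2001), 'Estimating Cumulative Distributions by Spline Smoothing', PhD thesis, EPFL, Lausanne.

Stone, C.J. (1985), 'Additive Regression and Other Nonparametric Models', *The Annals of Statistics*, 13, 689–705.

Wang, L., Fan, X., Li, H., and Liu, J.S. (2023), 'Monotone Cubic B-Splines with a Neural-Network Generator', arXiv:2307.01748.

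Xue, L., and Wang, J. (2010), 'Distribution Function Estimation by Constrained Polynomial Spline Regression', *Journal of Nonparametric Statistics*, 22, 443–457.

Zhou, S., Shen, X., and Wolfe, D.A. (1998), 'Local Asymptotics for Regression Splines and Confidence Regions', *The Annals of Statistics*, 26, 1760–1782.

## Appendix 1. Notation and auxiliary lemmas

Assume (A1)–(A5) throughout, let $n$ be large, and put $h=1/N$. The positive constants $c$ and $C$ may change from line to line, and depend only on $p$, $F$ and the bound in (A4). By (A4), every knot interval has length between $ch$ and $Ch$.

Put $\varepsilon=F_n-F$ and $D_n=\|\varepsilon\|_\infty$. Kolmogorov's theorem gives $D_n=O_p(n^{-1/2})$. Let $\delta_n=(N/\sqrt n)^{1/2}$, which tends to zero. Since $\delta_nh=n^{-1/2}/\delta_n$, the event

$$
\Omega_n=\{D_n\le\delta_nh\}
$$

has probability tending to one. For Lipschitz $\phi$, integration by parts gives Koksma's inequality

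$$
\Big|\int\phi\,dF_n-\int\phi\,dF\Big|=\Big|\int_0^1\varepsilon\phi'\,du\Big|\le D_n\int_0^1|\phi'|\,du. \tag{A.1}
$$

We use two textbook properties of B-splines (de Boor 2001, Chapter IX).

**(B1)** The $B_j$ are continuous and nonnegative, and $B_j$ vanishes outside $I_j$. On $[0,1]$,

$$
\sum_jB_j(u)=1,\qquad\sum_j\xi_jB_j(u)=u,\qquad\text{where }\xi_j=\frac{s_{j-p}+\dots+s_{j-1}}p\in I_j.
$$

**(B2)** For any nondecreasing knots with $s_k<s_{k+1}$, the restrictions of $B_{k+1},\dots,B_{k+p+1}$ to $(s_k,s_{k+1})$ form a basis of the polynomials of degree at most $p$, and the other B-splines vanish there. These polynomials depend continuously on $s_{k-p},\dots,s_{k+p+1}$.

The continuity in (B2) is read off from the B-spline recurrence, in which every denominator that contributes on this interval is at least $s_{k+1}-s_k$.

**Lemma A.1** *One has $|B_j'|\le C/h$ and, for all $a\in\mathbb R^J$,*

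$$
ch\sum_ja_j^2\le\Big\|\sum_ja_jB_j\Big\|^2\le Ch\sum_ja_j^2.
$$

*Proof* Map a knot interval $[s_k,s_{k+1}]$ affinely onto $[0,1]$. By (A4), the knots $s_{k-p},\dots,s_{k+p+1}$ become a nondecreasing sequence in $[-C,C]$ with middle terms $0$ and $1$. Such sequences form a compact set. By (B2), the $p+1$ rescaled basis polynomials therefore have uniformly bounded derivatives, and their Gram matrix in $L_2[0,1]$ has eigenvalues in $[c,C]$. Scale back, use (A3), and sum over $k$. Each $a_j$ occurs for at least one and at most $p+1$ values of $k$. ∎

The next lemma is the inequality described in the introduction.

**Lemma A.2** *There is a constant $\gamma>0$ such that the following holds on $\Omega_n$, with $K_x(u)=h^{-1}e^{-\gamma|u-x|/h}$. The minimiser $\tilde\beta$ is unique, and for every polynomial $q=\sum_jb_jB_j$ of degree at most $p$,*

$$
|\tilde\beta_j-b_j|\le C\int K_x\,|F_n-q|\,dF_n\qquad\text{whenever }x\in I_j. \tag{A.2}
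$$

*Moreover, for $x\in[0,1]$ and $r=0,\dots,p+1$,*

$$
\int K_x(u)|u-x|^r\,dF_n(u)\le Ch^r, \tag{A.3}
$$

*and the same bound holds for the integral with respect to $F$.*

*Proof* Let $A_{jl}=h^{-1}\int B_jB_l\,dF_n$. This matrix is symmetric, and $A_{jl}=0$ for $|j-l|>p$. Since $\int|(B_jB_l)'|\,du\le C$, inequality (A.1) shows that replacing $F_n$ by $F$ changes each entry by at most $C\delta_n$. Only $2p+1$ diagonals are involved, so the change in operator norm is also at most $C\delta_n$. By Lemma A.1, the eigenvalues of $A$ lie in a fixed interval $[\lambda,\Lambda]$ with $0<\lambda<\Lambda$. In particular, $\tilde\beta$ is unique.

The matrix $M=\mathrm{Id}-A/\Lambda$ has operator norm at most $\rho=1-\lambda/\Lambda<1$, and $(M^m)_{jl}=0$ when $mp<|j-l|$. Hence the series $A^{-1}=\Lambda^{-1}\sum_{m\ge0}M^m$ gives

$$
|(A^{-1})_{jl}|\le\Lambda^{-1}\sum_{m\ge|j-l|/p}\rho^m\le\lambda^{-1}\rho^{|j-l|/p}.
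$$

By the normal equations for (1),

$$
\tilde\beta_j-b_j=h^{-1}\int\Big\{\sum_l(A^{-1})_{jl}B_l(u)\Big\}\{F_n(u)-q(u)\}\,dF_n(u).
$$

If $x\in I_j$ and $B_l(u)\ne0$, then $|u-x|\le Ch(|j-l|+1)$. Thus $|(A^{-1})_{jl}|\le Ce^{-\gamma|u-x|/h}$ for a suitable constant $\gamma>0$. By (B1), the sum over $l$ is a convex combination of such entries, which proves (A.2).

The integrand in (A.3) is $h^{r-1}\psi((u-x)/h)$, where $\psi(z)=|z|^re^{-\gamma|z|}$. Both $\psi$ and $|\psi'|$ are integrable on $\mathbb R$. The integral with respect to $F$ is therefore at most $Ch^r$, and by (A.1) the integral with respect to $F_n$ exceeds it by at most $CD_nh^{r-1}\le Ch^r$. ∎

**Lemma A.3** *Let $R(x)=\int K_x(u)|\varepsilon(u)-\varepsilon(x)|\,dF_n(u)$. On $\Omega_n$, for all $x\in[0,1]$, one has $R(x)\le CD_n$ and*

$$
|\tilde F(x)-F_n(x)|+h|\tilde f(x)-f(x)|\le C\{h^{p+1}+R(x)\}. \tag{A.4}
$$

*Furthermore, $E\{R(x)^2I(\Omega_n)\}\le Ch/n$ for all $x\in[0,1]$.*

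*Proof* The bound $R(x)\le CD_n$ follows from (A.3) with $r=0$. For (A.4), take

$$
q(u)=\varepsilon(x)+\sum_{r=0}^p\frac{F^{(r)}(x)}{r!}(u-x)^r.
$$

Then $q(x)=F_n(x)$ and $q'(x)=f(x)$, and by Taylor's theorem

$$
|F_n(u)-q(u)|\le|\varepsilon(u)-\varepsilon(x)|+C|u-x|^{p+1}.
$$

By (A.2) and (A.3), $|\tilde\beta_j-b_j|\le C\{h^{p+1}+R(x)\}$ whenever $x\in I_j$. Now evaluate $\tilde F-q=\sum_j(\tilde\beta_j-b_j)B_j$ and its derivative at $x$. Only $p+1$ terms contribute, each with $x\in I_j$, $|B_j|\le1$ and $|B_j'|\le C/h$. This gives (A.4).

For the last assertion, condition on $X_1=u$. Then $n\{\varepsilon(u)-\varepsilon(x)\}$ is the sum of a constant of modulus at most one and $n-1$ independent centred terms, each of variance at most $|F(u)-F(x)|\le C|u-x|$. By the Cauchy–Schwarz inequality, (A.3) and the symmetry of the sample,

$$
\begin{aligned}
E\{R(x)^2I(\Omega_n)\}&\le C\,E\big[K_x(X_1)\{\varepsilon(X_1)-\varepsilon(x)\}^2\big]\\
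&\le C\int K_x(u)\Big(\frac{|u-x|}n+\frac1{n^2}\Big)\,dF(u)\le\frac{Ch}n,
\end{aligned}
$$

where the last step uses $h\ge1/n$. ∎

## Appendix 2. Proof of Theorems 3.1 and 3.2

On $\Omega_n$, Lemma A.3 gives

$$
\|\tilde F-F\|_\infty+h\|\tilde f-f\|_\infty\le C(h^{p+1}+D_n).
$$

This proves Theorem 3.2 and the first assertion of Theorem 3.1. Integrating the moment bound of Lemma A.3 over $x$ gives $\|R\|=O_p((h/n)^{1/2})$. By (A.4), $\|\tilde f-f\|=O_p(h^p+(nh)^{-1/2})$, which is the second assertion. ∎

## Appendix 3. Proof of Theorem 3.3

Work on $\Omega_n$. Apply (A.2) with $x=\xi_j$ and the tangent line $q(u)=F(\xi_j)+f(\xi_j)(u-\xi_j)$. By (B1), its $j$th coefficient is $b_j=F(\xi_j)$. Also $|F_n(u)-q(u)|\le D_n+C(u-\xi_j)^2$, so (A.3) yields

$$
\max_j|\tilde\beta_j-F(\xi_j)|\le C(D_n+h^2)\le C(\delta_n+h)h.
$$

For $1\le j<J$, the interval $[s_{j-p},s_j]$ contains a knot interval, so $\xi_{j+1}-\xi_j=(s_j-s_{j-p})/p\ge ch$. By (A3),

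$$
\tilde\beta_{j+1}-\tilde\beta_j\ge ch-C(\delta_n+h)h>0
$$

for large $n$. The unique unconstrained minimiser thus satisfies the constraints, and so it is also the unique constrained minimiser. Since $P(\Omega_n)\to1$, the rates follow from Theorem 3.2. ∎

## Appendix 4. Proof of Theorem 3.4

By Lemma A.3, $R(x)=O_p((h/n)^{1/2})$, and hence

$$
\tilde F(x)-F_n(x)=O_p\big(h^{p+1}+(h/n)^{1/2}\big).
$$

By Theorem 3.3, the same holds for $\hat F$. If $\sqrt nh^{p+1}\to0$, both differences are $o_p(n^{-1/2})$. Since $nF_n(x)$ is binomial with parameters $n$ and $F(x)$, the central limit theorem and Slutsky's lemma complete the proof. ∎
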